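# Tight Subexponential Approximation Schemes for Fair k-Center in Doubling Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

We study Group Fair $k$-Center (GF-$k$-CEN) and Data Summarization Fair $k$-Center (DSF-$k$-CEN) in metrics of constant doubling dimension $D>1$. Wu, Liang, Li and Feng gave $(1+\varepsilon)$-approximations for both problems in time $(k/\varepsilon)^{O(k)}n^{O(1)}$, with a fairness violation of one for GF-$k$-CEN. Kar, Roy and Sahu obtained a subexponential dependence on $k$ for GF-$k$-CEN by relaxing the proportions multiplicatively, but only in Euclidean space and for a fixed number of colors.

We remove both restrictions. For any number of colors, we give a $(1+\varepsilon)$-approximation for GF-$k$-CEN that meets the proportions within a factor $1+\delta$, up to a violation of one, in time
$$(1/\varepsilon)^{O(\min\{k,\;k^{1-1/D}/(\varepsilon\delta)\})}\,n^{O(1)}.$$
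Under the Exponential Time Hypothesis (ETH), this trade-off between $k$ and $\delta$ is optimal, including the case $\delta=0$. For a fixed number of colors and fixed $\delta>0$, we avoid the additive violation and still improve on the Euclidean running time. For DSF-$k$-CEN and fixed $\varepsilon$, we obtain time $2^{k+o(k)}n^{O(1)}$ without any violation, and time $2^{o(k)}n^{O(1)}$ when there are $o(k)$ colors.

## 1 Introduction

Clustering asks for a division of a data set into groups of nearby points. In the $k$-center problem, one opens $k$ centers and minimizes the largest distance between a point and its center. A factor of 2 is achievable in polynomial time [Gonzalez, 1985; Hochbaum and Shmoys, 1985], and no smaller factor is possible in general metrics unless P = NP. In low dimension, a factor of $1+\varepsilon$ is possible in Fixed-Parameter Tractable (FPT) time, that is, time $f(k,\varepsilon)n^{O(1)}$ [Agarwal and Procopiuc, 2002; Feldmann and Marx, 2020]. The question is then how slowly $f$ can grow.

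In fair clustering, each point has one of $m$ colors. Group Fair $k$-Center (GF-$k$-CEN) bounds the share of each color in each cluster from above and below. Data Summarization Fair $k$-Center (DSF-$k$-CEN) prescribes how many centers have each color.

Group fairness goes back to [Chierichetti *et al.*, 2017], and general proportion bounds were studied in [Ahmadian *et al.*, 2019; Bera *et al.*, 2019; Bercea *et al.*, 2019]. The last of these gives a polynomial-time 3-approximation with violation one. [Goyal and Jaiswal, 2023] obtained a factor of 2 in FPT$(k,m)$ time. In doubling metrics, [Wu *et al.*, 2026] reached $1+\varepsilon$ with violation one in time $(k/\varepsilon)^{O(k)}n^{O(1)}$. The closest work to ours is [Kar *et al.*, 2026], which treats $\mathbb R^D$ with centers placed freely. For fixed $m$ and $\delta>0$, it gives a $(1+\varepsilon)$-approximation whose proportions are off by at most a factor $1+\delta$, in time $(k/\varepsilon)^{O_{m,\delta}(k^{1-1/D}/\varepsilon)}n^{O(D)}$.

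DSF-$k$-CEN was introduced in [Kleindessner *et al.*, 2019]. It has a polynomial-time 3-approximation [Jones *et al.*, 2020], which is optimal in general metrics [Thejaswi, 2026]. In doubling metrics, [Wu *et al.*, 2026] gave a $(1+\varepsilon)$-approximation, again in time $(k/\varepsilon)^{O(k)}n^{O(1)}$.

The obstacle to faster algorithms for GF-$k$-CEN is that fairness acts over long distances. A surplus of one color can be passed along a chain of clusters, so the two sides of a geometric separator remain dependent after the centers on the separator are fixed. [Kar *et al.*, 2026] handle this by recording an approximate count of every color at every such center. Their exponent therefore grows with $m$, and the bound is no longer subexponential when $m$ reaches $k^{1/D}$. This raises two questions. Is subexponential time possible for an arbitrary number of colors, in all doubling metrics? How much fairness must be given up to obtain it?

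### 1.1 Our Contributions

We answer both questions.

- We show that group fairness is local up to a factor $1+\delta$. It suffices to test a set of centers in windows of radius $O(1/\delta)$ times the optimal cost. This radius does not depend on $m$ or $n$, and no color counts need to cross a separator.
- We prove that the resulting dependence on $k$ and $\delta$ is optimal under ETH.

Table 1 compares the bounds. Throughout, $\varepsilon\in(0,1/2]$, and the constant $D>1$ bounds the doubling dimension. In a normed space, $D$ may instead be the ordinary dimension. All algorithms are deterministic and open at most $k$ centers. Their cost is compared with the best *exactly* fair solution.

| Problem | Violation | $f(k,\varepsilon)$ | Colors | Space | Reference |
|---|---|---|---|---|---|
| GF | one | $(k/\varepsilon)^{O(k)}$ | any | doubling | [Wu *et al.*, 2026] |
| GF | factor $1+\delta$ | $(k/\varepsilon)^{O_{m,\delta}(k^{1-1/D}/\varepsilon)}$ | fixed | Euclidean | [Kar *et al.*, 2026] |
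| GF | one | $(1/\varepsilon)^{O(k)}$ | any | doubling | Theorem 1 |
| GF | factor $1+\delta$, and one | $(1/\varepsilon)^{O(k^{1-1/D}/(\varepsilon\delta))}$ | any | doubling | Theorem 1 |
| GF | factor $1+\delta$ | $(1/\varepsilon)^{O_{m,\delta}(k^{1-1/D}/\varepsilon)}$ | fixed | doubling | Theorem 2 |
| DSF | none | $(k/\varepsilon)^{O(k)}$ | any | doubling | [Wu *et al.*, 2026] |
| DSF | none | $(1/\varepsilon)^{O(k^{1-1/D}/\varepsilon)}\prod_h(k_h+1)$ | any | doubling | Theorem 3 |

Table 1: $(1+\varepsilon)$-approximations in time $f(k,\varepsilon)n^{O(1)}$, for constant $D$.

A solution is *$\delta$-fair* if it meets the proportion bounds within a factor $1+\delta$. It is *$\delta$-fair up to one* if its counts are roundings of those of a $\delta$-fair fractional assignment (Definition 3). For $\delta=0$, the latter is the guarantee of [Wu *et al.*, 2026]. Put
$$\sigma=\min\Big\{k,\ \frac{k^{1-1/D}}{\varepsilon\delta}\Big\},\qquad\text{with }\sigma=k\text{ when }\delta=0.$$

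**Theorem 1.** *For every $\delta\in[0,1]$ and any number of colors, a $(1+\varepsilon)$-approximate solution of GF-$k$-CEN that is $\delta$-fair up to one can be computed in time $(1/\varepsilon)^{O(\sigma)}n^{O(1)}$.*

For fixed $\varepsilon$ and $\delta>0$, this is $2^{O(k^{1-1/D})}n^{O(1)}$. For $\delta=0$, the gain over [Wu *et al.*, 2026] comes simply from a sharper count of center sets, and Theorem 4 shows that the dependence on $k$ cannot be improved further.

**Theorem 2.** *For every $\delta\in(0,1]$, a $(1+\varepsilon)$-approximate solution of GF-$k$-CEN that is $\delta$-fair, with no additive violation, can be computed in time $(1/\varepsilon)^{O(m\sigma/\delta)}n^{O(1)}$.*

Both theorems also hold for freely placed centers in $\mathbb R^D$ (Remark 1). Thus Theorem 2 gives the guarantee of [Kar *et al.*, 2026] with base $1/\varepsilon$ in place of $k/\varepsilon$.

**Theorem 3.** *A $(1+\varepsilon)$-approximate solution of DSF-$k$-CEN with quotas $k_1,\dots,k_m$ can be computed in time*
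$$(1/\varepsilon)^{O(\min\{k,\;k^{1-1/D}/\varepsilon\})}\cdot\prod_{h=1}^m(k_h+1)\cdot n^{O(1)}.$$

The product is at most $\min\{2^k,(1+k/m)^m\}$. For fixed $\varepsilon$, the time is therefore always $2^{k+o(k)}n^{O(1)}$, and it is $2^{o(k)}n^{O(1)}$ when $m=o(k)$.

**Theorem 4.** *Assume ETH, and fix an integer $D\ge2$ and a ratio below $\sqrt2$. There is a constant $c>0$ such that the following holds for algorithms achieving this ratio for GF-$k$-CEN in Euclidean $\mathbb R^D$.*

*(a) Fix $\gamma\in[0,1/D]$ and $\lambda\ge0$, and let $\delta=ck^{-\gamma}$. No algorithm running in time $2^{o(k^{1-1/D}/\delta)}n^{O(1)}$ meets the $\delta$-fairness inequalities up to an additive error of $\lambda$ points. In particular, violation one is impossible in time $2^{o(k)}n^{O(1)}$.*

*(b) No algorithm running in time $2^{o(k)}n^{O(1)}$ always returns a $\frac13$-fair solution.*

Part (a) matches Theorem 1 for every fixed $\varepsilon<\sqrt2-1$. Together, the two parts show that a subexponential algorithm for arbitrarily many colors needs both the multiplicative and the additive relaxation.

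### 1.2 Other Related Work

Nets are a standard source of candidate centers in doubling metrics [Ceccarello *et al.*, 2019; Feldmann and Marx, 2020]. As in [Wu *et al.*, 2026], we move the optimal centers to a net, merge their clusters, and finish with the flow rounding of [Bercea *et al.*, 2019].

Subexponential schemes for ordinary Euclidean $k$-center appear in [Agarwal and Procopiuc, 2002; Bandyapadhyay *et al.*, 2022]. Our recursion guesses the solution on a separator, as do the latter paper and [Kar *et al.*, 2026]. The separator comes from the known smallest-heavy-ball argument; see [Har-Peled and Quanrud, 2017; Sidiropoulos and Sridhar, 2017].

Averaging the solutions of local linear programs is an idea from distributed computing [Kuhn *et al.*, 2006]. In particular, [Floréen *et al.*, 2008] used it for max-min linear programs on graphs of bounded growth. We use a version that preserves an arbitrary convex constraint at each center.

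Lower bounds for ordinary Euclidean $k$-center appear in [Bandyapadhyay *et al.*, 2022; Chitnis and Saurabh, 2022; Blank *et al.*, 2026]. Our reduction begins by laying out a formula in a grid, in the spirit of [Marx and Sidiropoulos, 2014; de Berg *et al.*, 2020].

## 2 Preliminaries

Write $[m]=\{1,\dots,m\}$. The input is a set $C$ of $n$ points in a metric space $(\mathcal X,d)$, partitioned into color classes $C_1,\dots,C_m$. Several points may share a location, and we assume $k,m\le n$. The closed ball of radius $r$ around $v$ is $B(v,r)$.

A set is *$a$-separated* if its pairwise distances exceed $a$. An *$a$-net* of a set $U$ is a maximal $a$-separated subset. It can be found greedily, and every point of $U$ is within distance $a$ of it.

We use only the following property of the metric, for constants $A\ge1$ and $D>1$:
$$\text{for }0<a\le b,\text{ an }a\text{-separated subset of a ball of radius }b\text{ has at most }A(b/a)^D\text{ points.}\tag{1}$$
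If the doubling dimension is at most $D$, meaning that every ball is covered by $2^D$ balls of half its radius, then (1) holds with $A=4^D$. In a $D$-dimensional normed space, comparing volumes gives (1) with $A=3^D$. Constants in $O(\cdot)$ may depend on $A$ and $D$.

**Definition 1** (GF-$k$-CEN). *Given rationals $0\le\alpha_h\le\beta_h\le1$ for $h\in[m]$, find $S\subseteq C$ with $|S|\le k$ and $\phi:C\to S$ minimizing $\max_v d(v,\phi(v))$, subject to $\alpha_hn_s\le n_s^h\le\beta_hn_s$ for all $s\in S$ and $h\in[m]$. Here $n_s=|\phi^{-1}(s)|$ and $n_s^h=|\phi^{-1}(s)\cap C_h|$.*

**Definition 2** (DSF-$k$-CEN). *Given nonnegative integers $k_1,\dots,k_m$ with sum $k$, find $S\subseteq C$ minimizing $\max_v d(v,S)$, subject to $|S\cap C_h|=k_h$ for all $h\in[m]$.*

We assume that the instance is feasible and write $\tau_f$ for its optimal cost.

**Definition 3** (relaxed fairness). *For a fractional or integral assignment of $C$ to $S$, let $T_s^h$ be the mass of color $h$ at $s$, and let $T_s=\sum_hT_s^h$. The assignment is* $\delta$-fair *if*
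$$\frac{\alpha_h}{1+\delta}\,T_s\le T_s^h\le(1+\delta)\beta_hT_s\qquad\text{for all }s,h.$$
*An integral assignment is* $\delta$-fair up to one *if some $\delta$-fair fractional assignment satisfies $\lfloor T_s^h\rfloor\le n_s^h\le\lceil T_s^h\rceil$ and $\lfloor T_s\rfloor\le n_s\le\lceil T_s\rceil$ for all $s,h$.*

The second condition implies $\frac{\alpha_h}{1+\delta}n_s-2\le n_s^h\le(1+\delta)\beta_hn_s+2$. Hence Theorem 4(a) applies to it with $\lambda=2$.

**Guessing the radius.** The value $\tau_f$ is a distance between two input points. We try all such distances $r$ in increasing order and stop at the first success. For $r=0$, each location must be its own cluster. This is checked directly for GF-$k$-CEN, and by matching locations to quotas for DSF-$k$-CEN.

For $r>0$, we rescale so that $r=1$. Each procedure below either fails or returns a solution of cost at most $1+3\varepsilon$ with the claimed fairness, and it succeeds when $r=\tau_f$. Replacing $\varepsilon$ by $\varepsilon/3$ gives the stated ratio.

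## 3 An Overview of Our Algorithms

We first move all points to an $\varepsilon$-net of $O(k\varepsilon^{-D})$ sites. The task is then to decide which sites to open.

For GF-$k$-CEN, the natural test of a set of open sites is a linear program over the whole instance. We replace it by one program for each window of radius $O(1/\delta)$. The solutions of overlapping windows need not agree. To combine them, each center takes a weighted average of the clusters that nearby windows propose for it. An average of fair clusters is exactly fair, however many colors there are. Since the weights vary slowly in space, each point is assigned a total mass of $1\pm O(\delta)$. Rescaling this mass to 1 changes each proportion by a factor $1\pm O(\delta)$.

What remains is a search problem in which every constraint involves only the sites of one window. We solve it by recursion on annuli as wide as a window. The same search handles DSF-$k$-CEN, where it also tracks how much of each quota is used.

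The lower bound shows that the window size is right. When proportions may be off by $\delta$, a color can still enforce a clause across $\Omega(1/\delta)$ clusters, and the routes of different colors can overlap freely.

## 4 Parameterized Approximation Algorithms

Let $E$ be an $\varepsilon$-net of $C$, and call its points *sites*. Let $\pi:C\to E$ map each point to a nearest site. The *cell* of a site $e$ is $\pi^{-1}(e)$. Put $Q=\lceil A\varepsilon^{-D}\rceil$. If the radius was guessed correctly, then $k$ unit balls cover $C$, and (1) gives $|E|\le kQ$. We reject the guess if this inequality fails.

Both problems will be reduced to the following one.

**Definition 4** (local labeling). *Each site is either closed, or open with one of at most $\Lambda$ labels. For each $y$ in a set $Y\subseteq E$ there is a polynomial-time* test *that reads only the states of the sites in its* scope *$E\cap B(y,W)$, where $W\ge1$. There are also* types *$h$ with positive integer budgets $k_h$ summing to $k$, and each site $e$ has a set $\Gamma(e)$ of permitted types.*

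*A solution is a labeling that passes all tests, together with a permitted type for each open site, such that at most $k_h$ open sites have type $h$. We write $P=\prod_h(k_h+1)$.*

We start with the separator. Define the constants
$$A_4=4^DA,\qquad \zeta=1-\frac1{2A_4},\qquad c_0=(4AA_4)^{1/D},$$
and the function
$$\chi(\ell)=\min\{\ell,\ 2c_0(W/\varepsilon)\,\ell^{1-1/D}\}.$$
A *ball partition* of a nonempty set $U\subseteq E$ is obtained by sorting $U$ by distance from some $z\in U$ and cutting the list into three consecutive, possibly empty, parts $U_{\rm in},Z,U_{\rm out}$. We require every distance between $U_{\rm in}$ and $U_{\rm out}$ to exceed $2W$. With ties in the sorting broken in a fixed way, there are at most $(|U|+1)^3$ ball partitions.

**Lemma 1.** *Let $\emptyset\ne U\subseteq E$ have weights $w:U\to[0,2]$ with $w(U)\le\ell$, and suppose $\chi(\ell)<\ell$. Then some ball partition satisfies $w(Z)\le\chi(\ell)$ and $w(U_{\rm in}),w(U_{\rm out})\le\zeta\ell$.*

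*Proof.* If $w(U)<\ell/(2A_4)$, take $U_{\rm in}=U$. Otherwise, let $B(z,\rho)$ be a smallest ball centered in $U$ with weight at least $\ell/(2A_4)$.

By (1), its weight is at most $2A\max\{1,\rho/\varepsilon\}^D$, so $\max\{1,\rho/\varepsilon\}\ge\ell^{1/D}/c_0$. The assumption $\chi(\ell)<\ell$ says that $\ell^{1/D}/c_0>2W/\varepsilon>1$. Therefore
$$\rho\ge\varepsilon\ell^{1/D}/c_0>2W.$$

A $(\rho/2)$-net of $U\cap B(z,2\rho)$ has at most $A_4$ points. By the minimality of $\rho$, the ball of radius $\rho/2$ around each of them has weight below $\ell/(2A_4)$. Hence $B(z,2\rho)$ has weight at most $\ell/2$.

The range $(\rho,2\rho]$ contains $\lfloor\rho/(2W)\rfloor\ge\rho/(4W)$ disjoint intervals of the form $(t,t+2W]$. For one of them, the set $Z=\{e\in U:t<d(z,e)\le t+2W\}$ has weight at most $2W\ell/\rho\le\chi(\ell)$. Let $U_{\rm in}=U\cap B(z,t)$, and let $U_{\rm out}$ be the remaining sites. These two sets are more than $2W$ apart. Finally, $w(U_{\rm in})\le\ell/2\le\zeta\ell$ and $w(U_{\rm out})\le\ell-\ell/(2A_4)=\zeta\ell$. □

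Algorithm 1 searches over these partitions. It returns a set of *count vectors*, which record the number of open sites of each type. For sets of vectors, $V\oplus V'$ consists of all sums $a+a'$ with $a\in V$ and $a'\in V'$ that are within budget. For a site $e$, let $V_e$ be the set of unit vectors of the types in $\Gamma(e)$.

---

**Algorithm 1:** SEARCH$(U,\ell,\psi)$

**Input:** A set $U\subseteq E$, a bound $\ell$, and a labeling $\psi$ of sites outside $U$ that includes all those sharing a scope with a site of $U$.
**Output:** A set $V$ of count vectors.

1. If $U=\emptyset$, return $\{0\}$. Otherwise set $V\leftarrow\emptyset$.
2. If $\chi(\ell)=\ell$, consider only the partition $(U_{\rm in},Z,U_{\rm out})=(\emptyset,U,\emptyset)$. Otherwise consider all ball partitions of $U$.
3. For each such partition with $|Z|\le Q\chi(\ell)$, and each labeling $\psi'$ of $Z$ with at most $\chi(\ell)$ open sites:
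   - Skip this choice if it fails a test whose scope meets $Z$ but not $U_{\rm in}\cup U_{\rm out}$.
   - Set $V_{\rm in}\leftarrow$ SEARCH$(U_{\rm in},\zeta\ell,\psi\cup\psi')$ and $V_{\rm out}\leftarrow$ SEARCH$(U_{\rm out},\zeta\ell,\psi\cup\psi')$.
   - Add the vectors of $V_{\rm in}\oplus V_{\rm out}\oplus\bigoplus_{e\in Z\text{ open}}V_e$ to $V$.
4. Return $V$.

---

**Lemma 2.** *A local labeling instance can be solved, or shown to have no solution, in time*
$$(\Lambda/\varepsilon)^{O(\min\{k,\;Wk^{1-1/D}/\varepsilon\})}\cdot P\cdot n^{O(1)}.$$

*Proof.* We run SEARCH$(E,2k,\emptyset)$. Within a call, say that a labeling of $U$ with types is *valid* if it is within budget and, together with $\psi$, passes all tests whose scopes meet $U$.

*Soundness.* A scope has diameter at most $2W$, so none meets both $U_{\rm in}$ and $U_{\rm out}$. Thus the recursive calls satisfy the input condition. Moreover, every test whose scope meets $U$ is either checked in Step 3 or passed to exactly one recursive call. By induction, each returned vector belongs to a valid labeling.

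*Completeness.* We claim that a call returns the vector of every valid labeling whose open set $S$ satisfies $|S|+|U|/Q\le\ell$. Give each site of $U$ weight $1/Q$, plus 1 if it lies in $S$. Then $w(U)\le\ell$.

Step 2 considers a partition with $w(Z)\le\chi(\ell)$ whose other two parts have weight at most $\zeta\ell$. This is immediate if $\chi(\ell)=\ell$, and follows from Lemma 1 otherwise. For this partition, $|Z|\le Q\chi(\ell)$ and $|S\cap Z|\le\chi(\ell)$. So Step 3 tries the correct labeling of $Z$, and induction on the two other parts proves the claim. At the root, every solution satisfies $|S|+|E|/Q\le2k$.

*Number of branches.* Write $\chi=\chi(\ell)$. For one partition, the number of labelings tried is at most
$$\sum_{i\le\chi}\binom{|Z|}{i}\Lambda^i\le(Q\Lambda)^{\chi}(1+1/Q)^{|Z|}\le(3Q\Lambda)^{\chi}.$$
At depth $i$ the bound is $\ell=2k\zeta^i$. Since $\chi(\ell)=\ell$ for $\ell\le1$, the depth is $O(\log 2k)$.

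Let $\sigma_W=\min\{k,Wk^{1-1/D}/\varepsilon\}$. As $D>1$, both terms in the definition of $\chi$ decrease geometrically with $i$, so $\sum_i\chi(2k\zeta^i)=O(\sigma_W)$. The choices of a partition and of a side contribute a further factor
$$(2kQ)^{O(\log2k)}\le(2Q)^{O(k^{1-1/D})}\le(2Q)^{O(\sigma_W)}.$$
Hence there are $(\Lambda/\varepsilon)^{O(\sigma_W)}$ branches in total.

*Work per branch.* A branch evaluates polynomially many tests and operations $\oplus$. We compute $\oplus$ by a standard carry-detection technique (cf. [Cygan and Pilipczuk, 2010]). Encode a vector $a$ by its sum $|a|$ and by the number $\mathrm{val}(a)<P$ whose $h$-th digit, in radix $k_h+1$, is $a_h$. Every carry strictly lowers the digit sum. So $a+a'$ is within budget exactly when $\mathrm{val}(a)+\mathrm{val}(a')$ is below $P$ and has digit sum $|a|+|a'|$. One fast multiplication of bivariate polynomials therefore computes $\oplus$ in time $Pn^{O(1)}$.

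*Recovering a solution.* Given a returned vector, rerun the call to find a branch that produced it. Undo each $\oplus$ by scanning at most $P$ vectors, and continue in the two recursive calls. The calls traced at any one depth have disjoint sets $U$, so this costs only a polynomial factor. □

### 4.1 The GF-$k$-CEN Problem

A *class* $j=(e,h)$ consists of the $n_j$ points of color $h$ in the cell of $e$, and it is *located* at $e$. A site $s$ *reaches* $j$ if $d(s,e)\le1+2\varepsilon$. In that case $d(s,e)\le2$.

A *load* of $s$ is a nonnegative vector $x_s=(x_{sj})_j$ supported on the classes that $s$ reaches. We write $T_s^h(x)$ for its mass of color $h$ and $T_s(x)$ for its total mass. The load is *fair* if $\alpha_hT_s(x)\le T_s^h(x)\le\beta_hT_s(x)$ for all $h$. Loads with $\sum_sx_{sj}=n_j$ for all $j$ describe a fractional assignment of cost at most $1+3\varepsilon$. If the loads are integral, the assignment can be taken integral.

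**Lemma 3.** *If the radius was guessed correctly, then there are at most $k$ sites with fair integral loads $x^*_s$ such that $\sum_sx^*_{sj}=n_j$ for all $j$.*

*Proof.* Move each optimal center $s^*$ to $\pi(s^*)$, and merge clusters whose centers arrive at the same site. The fairness inequalities are preserved under addition. If $v$ was assigned to $s^*$, then $d(\pi(v),\pi(s^*))\le1+2\varepsilon$. □

The next lemma is the rounding step of [Bercea *et al.*, 2019].

**Lemma 4.** *Suppose loads $x$ have integral sums $b_j=\sum_sx_{sj}$. In polynomial time, one can find integral loads $\bar x$ with the same sums, supported within the support of $x$, such that each $T_s^h(\bar x)$ and $T_s(\bar x)$ is the floor or the ceiling of the corresponding value for $x$.*

*Proof.* Give each class $j$ a supply of $b_j$. If $j$ has color $h$ and $x_{sj}>0$, add an arc from $j$ to a node $(s,h)$. Add an arc from $(s,h)$ to $s$ with bounds $\lfloor T_s^h(x)\rfloor$ and $\lceil T_s^h(x)\rceil$. Add an arc from $s$ to a sink with bounds $\lfloor T_s(x)\rfloor$ and $\lceil T_s(x)\rceil$. The loads $x$ give a feasible flow. All supplies and bounds are integral, so an integral feasible flow exists and can be found in polynomial time. □

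We now prove the locality property. Fix $\eta\in(0,1/2]$, and put $A_3=3^DA$ and $R=4A_3/\eta\ge2$. Let $Y$ be an $R$-net of $E$.

Suppose we are given open sites $S$, demands $b_j\ge0$, and a convex set $K_s$ of loads for each $s\in S$. The *window* $y\in Y$ is *feasible* if there are loads $x_s^y\in K_s$, for $s\in S\cap B(y,4R)$, such that
$$\sum_sx^y_{sj}=b_j\qquad\text{for every class }j\text{ located in }B(y,3R).\tag{2}$$
Every site reaching such a class lies in $B(y,4R)$. Hence any loads in the sets $K_s$ that meet all demands make every window feasible. The converse holds approximately.

**Lemma 5.** *If every window is feasible, then there are loads $x_s\in K_s$ and loads $x'_s$, for $s\in S$, such that for all $s$ and $j$,*
$$\sum_{s\in S}x'_{sj}=b_j\qquad\text{and}\qquad\frac{x_{sj}}{1+\eta}\le x'_{sj}\le\frac{x_{sj}}{1-\eta}.\tag{3}$$

*Proof.* For $u\in E$ and $y\in Y$, define
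$$f_y(u)=\max\Big\{0,\,2-\frac{d(u,y)}R\Big\},\qquad F(u)=\sum_{y\in Y}f_y(u),\qquad\omega_y(u)=\frac{f_y(u)}{F(u)}.$$
Since $Y$ is an $R$-net, $F(u)\ge1$. Set $x_s=\sum_y\omega_y(s)\,x_s^y$. Only windows within distance $2R$ of $s$ contribute, so this is well defined. By convexity, $x_s\in K_s$.

Fix a class $j$ located at $u$, and let $Y_u=Y\cap B(u,3R)$. By (1), $|Y_u|\le A_3$. Let $s\in S$ reach $j$, so that $d(s,u)\le2\le R$. Then $f_y(s)$ and $f_y(u)$ vanish for $y\notin Y_u$, and they differ by at most $2/R$ for $y\in Y_u$. Thus $|F(s)-F(u)|\le2A_3/R$, and
$$|\omega_y(s)-\omega_y(u)|=\left|\frac{f_y(s)-f_y(u)}{F(s)}+\omega_y(u)\,\frac{F(u)-F(s)}{F(s)}\right|\le\frac{2+2A_3\,\omega_y(u)}R.$$

Equation (2) applies to $j$ for every $y\in Y_u$, so $b_j=\sum_{y\in Y_u}\omega_y(u)\sum_sx^y_{sj}$. Writing $z_j=\sum_sx_{sj}$, we obtain
$$|z_j-b_j|\le\sum_{y\in Y_u}\sum_s|\omega_y(s)-\omega_y(u)|\,x^y_{sj}\le b_j\sum_{y\in Y_u}\frac{2+2A_3\,\omega_y(u)}R\le\frac{4A_3}R\,b_j=\eta b_j.$$
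If $b_j=0$, then $z_j=0$ and we set $x'_{sj}=0$. Otherwise we set $x'_{sj}=x_{sj}b_j/z_j$. Both cases satisfy (3). □

In our applications, each $K_s$ is given by polynomially many linear inequalities. Testing a window, and finding $x$ and $x'$ as in (3), are then linear programs of polynomial size.

---

**Algorithm 2:** GF-$k$-CEN for one guessed radius and $\delta>0$

**Input:** An instance scaled to radius 1, and parameters $\varepsilon,\delta$.
**Output:** A pair $(S,\phi)$, or failure.

1. Set $\eta=\delta/7$, and compute $E$, the classes, $R$ and $Y$.
2. Let $b_j=n_j$, and let $K_s$ be the set of all fair loads of $s$.
3. By Lemma 2, find a set $S$ of at most $k$ sites for which every window is feasible. Fail if there is none.
4. Find loads $x$ and $x'$ as in Lemma 5.
5. Round $x'$ by Lemma 4, and return the resulting assignment.

---

*Proof of Theorem 1.* Suppose first that $\delta>0$. Step 3 is a local labeling instance with one label, one type of budget $k$, and $W=4R=O(1/\delta)$. By Lemma 2, it takes time $(1/\varepsilon)^{O(\sigma)}n^{O(1)}$. The other steps take polynomial time. By Lemma 3, Step 3 succeeds for the correct radius.

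Whenever it succeeds, the loads $x_s$ are fair. By (3), each proportion in $x'_s$ is within a factor $(1+\eta)/(1-\eta)\le1+\delta$ of the corresponding proportion in $x_s$. So $x'$ is a $\delta$-fair fractional assignment. Its rounding is $\delta$-fair up to one and has cost at most $1+3\varepsilon$.

For $\delta=0$, use a single test with scope $E$, which asks whether the open sites have fair loads with $\sum_sx_{sj}=n_j$ for all $j$. For any $W$, Lemma 2 takes time at most $(1/\varepsilon)^{O(k)}n^{O(1)}$. Lemmas 3 and 4 finish the proof. □

Rounding can change a count by a large factor only if the count is small. To remove the additive violation, we put the small counts into the labels.

*Proof of Theorem 2.* Let $\eta=\delta/7$. The label of an open site $s$ declares each color *heavy* or *light*. It also specifies an integral load $g_s$ that vanishes on heavy colors and has mass below $1/\eta$ in each light color. A site reaches at most $A(2/\varepsilon)^D$ classes of each color, so
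$$\Lambda\le\big(2+A(2/\varepsilon)^D\big)^{m\lceil1/\eta\rceil}=(1/\varepsilon)^{O(m/\delta)}.$$

Put $b_j=n_j-\sum_sg_{sj}$. Let $K_s$ be the polyhedron of loads $x_s$ such that

- $x_s$ vanishes on the colors that are light at $s$,
- $T_s^h(x)\ge1/\eta$ for each color $h$ that is heavy at $s$, and
- $g_s+x_s$ is fair.

The test at $y$ checks that $b_j\ge0$ for all classes located in $B(y,3R)$, and that the window $y$ is feasible. It reads only labels in $B(y,4R)$. With one type of budget $k$, Lemma 2 takes time $(1/\varepsilon)^{O(m\sigma/\delta)}n^{O(1)}$.

For the correct radius, a solution exists. Take $x^*$ from Lemma 3, declare $h$ heavy at $s$ when $T_s^h(x^*)\ge1/\eta$, and let $g_s$ be the light part of $x_s^*$. The loads $x^*_s-g_s$ show that all tests pass.

Now take any solution of the labeling instance. Every class lies in some window, so all $b_j$ are nonnegative integers. Obtain $x$ and $x'$ from Lemma 5, round $x'$ to $\bar x$ by Lemma 4, and return $g+\bar x$. This is an integral assignment of cost at most $1+3\varepsilon$.

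We compare it with the fair loads $g+x$. The counts of light colors are equal. For a heavy color with $T=T_s^h(x)\ge1/\eta$, the final count lies between
$$\frac T{1+\eta}-1\ge(1-2\eta)T\qquad\text{and}\qquad\frac T{1-\eta}+1\le(1+3\eta)T.$$
Thus every proportion changes by a factor of at most $(1+3\eta)/(1-2\eta)\le1+7\eta=1+\delta$, where we used $\eta\le1/7$. □

**Remark 1.** Theorems 1 and 2 also hold when centers may lie anywhere in Euclidean $\mathbb R^D$, in the real-arithmetic model used by [Kar *et al.*, 2026]. There $\tau_f$ is the radius of the smallest ball enclosing some set of at most $D+1$ input points, so there are $n^{O(D)}$ guesses. Let $E$ be an $\varepsilon$-net of $C$ together with all points of a grid of side $\varepsilon/\sqrt D$ that are within distance 2 of $C$. For the correct guess, $|E|=O(k\varepsilon^{-D})$, and every optimal center that serves a point is within $2\varepsilon$ of $E$. Increase $Q$ by a constant factor, and define reaching by the bound $1+3\varepsilon$, with $\varepsilon\le1/3$. The same proofs give cost at most $1+4\varepsilon$, and we rescale $\varepsilon$.

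### 4.2 The DSF-$k$-CEN Problem

Here coverage is already a local condition, and the quotas become the budgets of Definition 4.

*Proof of Theorem 3.* Use one label. The types are the colors $h$ with $k_h>0$, with budgets $k_h$, and $\Gamma(e)$ consists of the types that occur in the cell of $e$. For each $y\in E$, the test asks for an open site within distance $1+\varepsilon$ of $y$. We may take $W=2$, and Lemma 2 gives the stated time.

Suppose the radius is correct, and let $S^*$ be optimal. Open the sites in $\pi(S^*)$, and give each the color of one optimal center in its cell. This respects the budgets. Every $y\in E\subseteq C$ is within distance 1 of $S^*$, and hence within $1+\varepsilon$ of an open site. So the labeling instance has a solution.

Conversely, take any solution. From the cell of each open site, select a point whose color is the type of the site. These points are distinct because cells are disjoint. Every input point is within $\varepsilon+(1+\varepsilon)+\varepsilon$ of a selected point. Feasibility of the instance gives $|C_h|\ge k_h$, so we can add points until all quotas are met exactly. □

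## 5 Lower Bounds

We now prove Theorem 4. Consider CNF formulas with at most $N$ variables and $N$ clauses, at most three literals per clause, and at most three occurrences per variable. Under ETH, their satisfiability cannot be decided in time $2^{o(N)}$. This follows from the sparsification lemma [Impagliazzo *et al.*, 2001] and the usual splitting of variables.

We also use a result on permutation routing [Alon *et al.*, 1994]. Each vertex of a graph holds a pebble, and a round swaps pebbles along a matching. Let $\mathrm{rt}(G)$ be the number of rounds needed to realize an arbitrary permutation. The $q$-vertex path has $\mathrm{rt}\le q$, and Cartesian products satisfy $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$. Hence $(2D-3)q$ rounds suffice on the grid $[q]^{D-1}$. The routes are found in polynomial time, by odd-even transposition sorting and bipartite matching.

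**Lemma 6.** *Given such a formula and an integer $q\ge1$, one can construct in time polynomial in $N$ and $q$ an equisatisfiable formula with at most three literals per clause, and a placement of its variables in $[2Dq]^D$, such that:*

- *each position holds $O(1+N/q^{D-1})$ variables;*
- *the positions of any two variables in a clause differ by at most 1 in each coordinate.*

*Proof.* Distribute the variables evenly over $[q]^{D-1}$, and do the same with the clauses. Each occurrence is a request from the vertex of its variable to the vertex of its clause. The requests form a bipartite multigraph of maximum degree $\Delta\le3\lceil N/q^{D-1}\rceil$. By König's edge-coloring theorem, it splits into $\Delta$ matchings. Extend each matching to a permutation and route it in $H=(2D-3)q$ rounds.

Place each original variable at its vertex, with last coordinate 1. For each occurrence and each $i\in[H]$, create a copy of the variable. Place it at the vertex that the request occupies after round $i$, with last coordinate $i+1$. Force the first copy to equal the original, and each later copy to equal its predecessor, using two binary clauses each time. In the original clause, replace the occurrence by its last copy.

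Each position holds at most $\Delta$ copies or at most $\lceil N/q^{D-1}\rceil$ originals. Consecutive copies differ by at most 1 in each coordinate, and the last copies used by one clause share a position. □

Let $R$ be an integer such that every position holds at most $R^D$ variables, and put $L=2DqR$. Expand each position into a cube of side $R$. This gives the variables distinct indices $z\in[L]^D$, and indices within a clause differ by at most $2R$ in each coordinate. Put dummy variables at unused indices, and repeat literals so that each clause has exactly three.

**Locations.** For each $z\in[L]^D$, place the following tile in $\mathbb Z^D$. It lies in the first two coordinates, with its lower left corner at $(3z_1,4z_2,z_3,\dots,z_D)$.

```
row 3:   .   r   .
row 2:   r   r   v+
row 1:   r   .   w
row 0:   r   r   v-
```

The eight points marked $r$, $v^+$ or $v^-$ are *relays*, and $w$ is the *switch* of the variable with index $z$. All other points of $\mathbb Z^D$ are *holes*. Let $u^+$ and $u^-$ be the midpoints of $wv^+$ and $wv^-$. A *link* is the midpoint of two adjacent relays.

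Every relay has a neighboring hole. It lies to the right for rows 1 and 3, and directly above or below for rows 0 and 2. Choose one such hole for each relay, and call the midpoint between them the *anchor* of the relay. Each switch also counts as an anchor. We set $k=9L^D$, the number of anchors.

All these locations are lattice points or midpoints of lattice edges. Therefore:

> (∗) Two distinct locations are at distance $1/2$ if one is the midpoint of an edge and the other is an end of that edge. Otherwise their distance is at least $\sqrt2/2$.

The relays of a tile are connected in the lattice, and tiles with adjacent indices contain adjacent relays. Associate a positive literal with the relay $v^+$ of its variable, and a negative literal with $v^-$. For each clause $\kappa$, fix a tree $\mathcal T_\kappa$ of relays and lattice edges that contains the relays of its literals. It can be chosen within $4DR+1$ tiles, so it has at most $t_{\max}=40DR$ relays.

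**Points and colors.** Let $p\ge1$ be an integer. Each clause $\kappa$ has its own color. We put $2p$ points of this color on the link of each edge of $\mathcal T_\kappa$. For each of its three literals, we put a *pile* of $p$ points of this color at the relay of the literal. If $\mathcal T_\kappa$ has $t$ relays, the color has
$$2p(t-1)+3p=2pt+p$$
points.

All other points have one additional *filler* color. Put one filler point at each relay and at each $u^\pm$. Let $n_0$ be the number of points placed so far, and put $M=20pn_0$ filler points at each anchor.

Set $\alpha_h=0$ for all colors, $\beta_h=1$ for the filler color, and $\beta_h=2p/M$ for each clause color. The instance is feasible, because $2pt+p\le2pk$ and $n\ge kM$ make a single cluster fair.

**Lemma 7.** *If the formula is satisfiable, then $\tau_f\le1/2$.*

*Proof.* Open every relay. In each tile, open $u^+$ if the variable is true and $u^-$ otherwise. Assign the points of each anchor to the corresponding center, so that every cluster has at least $M$ points. Assign each remaining filler point to a relay within distance $1/2$.

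For a clause $\kappa$, send the pile of one true literal to the open center $u^\pm$ next to it. Let $v$ and $v'$ be the relays of the other two piles, and assign these piles there. On each edge of $\mathcal T_\kappa$, send $p$ points to the end farther from $v$ in the tree, and $p$ points to the end farther from $v'$. Every relay of the tree then receives exactly $2p$ points of the color. Since $2p=\beta_\kappa M$, the solution is exactly fair. □

**Lemma 8.** *Suppose that a solution with at most $k$ centers has cost below $\sqrt2/2$ and satisfies $n_s^h\le(1+\delta)\beta_hn_s+\lambda$ for all $s,h$. Then the formula is satisfiable in each of the following cases:*

*(a) $\delta\le1/(4t_{\max})$ and $p=\lceil2t_{\max}(\lambda+1)\rceil$;*

*(b) $\delta=1/3$, $\lambda=0$ and $p=1$.*

*Proof.* By (∗), the anchor of a relay can be served only from itself or from its relay. A switch can be served only from $w$, $u^+$ or $u^-$. These $k$ sets of locations are pairwise disjoint. So each contains exactly one center, there are no other centers, and each center serves only one anchor.

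Every cluster therefore has at most $M+n_0$ points. The number of points of any one clause color in it is at most
$$(1+\delta)\frac{2p}M(M+n_0)+\lambda\le2p(1+\delta)+\lambda+\frac15.\tag{4}$$

Set a variable to true exactly when the center serving its switch is at $u^+$. Suppose that a clause $\kappa$ is not satisfied. By (∗), a center serving a switch cannot serve a link, and it can serve a pile only if the literal of that pile is true. The center of a relay can serve color $\kappa$ only if the relay lies in $\mathcal T_\kappa$. Thus all $2pt+p$ points of color $\kappa$ go to $t\le t_{\max}$ centers.

In case (a), inequality (4) gives
$$p\le t\Big(2p\delta+\lambda+\frac15\Big)\le\frac p2+t_{\max}\Big(\lambda+\frac15\Big)<p,$$
a contradiction. In case (b), the bound (4) is $8/3+1/5<3$. The $t$ centers then receive at most $2t$ of the $2t+1$ points, again a contradiction. □

*Proof of Theorem 4.* Fix $\gamma\in[0,1/D]$, and put
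$$\mu=1-1/D+\gamma,\qquad K=N^{1/\mu},\qquad q=\lceil K^{1/D-\gamma}\rceil.$$
Then $N/q^{D-1}\le K^{D\gamma}$, so we may take $R=\Theta(K^\gamma)$. It follows that
$$k=9(2DqR)^D=\Theta(K),\qquad k^\mu=\Theta(N),\qquad t_{\max}=O(k^\gamma).$$
For a small enough constant $c=c(D)>0$, the value $\delta=ck^{-\gamma}$ is at most $1/(4t_{\max})$.

For part (a), choose $p$ as in Lemma 8(a). The instance has size polynomial in $N$. By Lemmas 7 and 8, an algorithm with ratio below $\sqrt2$ returns a solution of cost below $\sqrt2/2$ exactly when the formula is satisfiable. Since $k^{1-1/D}/\delta=\Theta(k^\mu)=\Theta(N)$, the excluded running time would decide satisfiability in time $2^{o(N)}$. The statement about violation one is the case $\gamma=1/D$ and $\lambda=2$.

For part (b), use the construction with $\gamma=1/D$, so that $k=\Theta(N)$. Take $p=1$ and apply Lemma 8(b). □

Under the $\ell_1$ norm, the bound $\sqrt2/2$ in (∗) becomes 1, so Theorem 4 holds for every ratio below 2. This includes the $\ell_1$ plane, whose doubling dimension is exactly 2.

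## 6 Conclusions

For small fixed $\varepsilon$ and an arbitrary number of colors, we have shown under ETH that $\min\{k,k^{1-1/D}/\delta\}$ is the right exponent for approximating GF-$k$-CEN in dimension $D$, up to a constant factor. The same search procedure gives faster schemes for purely multiplicative fairness and for DSF-$k$-CEN.

We do not claim that the dependence on $\varepsilon$ is optimal. Our lower bound also uses a growing number of colors. It remains open whether violation one, or exact fairness, is achievable in time $2^{o(k)}n^{O(1)}$ for a constant number of colors.
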